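\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}

\title{Private Nonconvex Optimization at the Convex Rate\\ for Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private (DP) methods for nonconvex Empirical Risk Minimization (ERM) and Distributionally Robust Optimization (DRO) pay for each of their iterations. Their rates are polynomially worse than the rate $1/\sqrt n+\sqrt d/(n\eps)$ for convex losses, where $n$ is the data size and $d$ is the model dimension. We show that the gap disappears when the records are Gaussian with an unknown mean and a known covariance. The records may have any dimension, and the loss may depend on them in any way. For every bounded, Lipschitz and smooth nonconvex loss, we attain the convex rate for the gradient norm up to a factor $(nd)^{o(1)}\log(1/\delta)$, and we prove a matching lower bound for the population objective. Privacy holds on all datasets. The rate follows from a general theorem: any algorithm that makes $k$ adaptive statistical queries of tolerance $\alpha$ and outputs $H$ bits can be run privately on $k^{o(1)}\,\widetilde O(\alpha^{-2}+\sqrt H/(\alpha\eps))$ such records. The output length thus replaces the number of queries in the composition bound. Our algorithm is not computationally efficient, and the optimal rate for arbitrary distributions remains open.
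\end{abstract}

\section{Introduction}

Models trained on sensitive data are expected to protect their training records and to tolerate shifts in the data distribution. Differential privacy addresses the first requirement and DRO the second. Since the losses in use are nonconvex, utility is usually measured by the gradient norm at the released model.

For convex losses, the optimal population gradient norm under $(\eps,\delta)$-DP is $\widetilde\Theta(1/\sqrt n+\sqrt d/(n\eps))$ \cite{arora}. For nonconvex losses, variance reduction gives $\widetilde O((\sqrt d/(n\eps))^{2/3})$ on the empirical risk \cite{arora,tran}, and Xu et al.~\cite{xu} extend this rate to DRO. The population rate in \cite{arora} is slower still. The known lower bounds, however, are the convex ones. Whether nonconvexity makes privacy more expensive is a central open question in the area \cite{arora,lowy}.

The gap comes from the length of the optimization path. A nonconvex method visits many adaptively chosen points. It needs fresh samples to avoid overfitting, and it loses privacy at each step. Variance reduction lowers both costs, but they remain polynomial in the path length. Arora et al.~\cite{arora} give an informal argument that private gradient oracles cannot do better.

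We reduce both costs to a subpolynomial factor when the records are drawn from $\N(\theta,I_p)$. Our bounds do not depend on $p$. When $p\gg n$, the distribution cannot be learned even without privacy, and an arbitrary loss can test exactly the directions in which an estimate of $\theta$ is wrong. The contributions are as follows.

\begin{enumerate}
\item \textbf{Adaptivity is almost free.} We answer $k$ adaptive statistical queries to accuracy $\alpha$ from $2^{O(\sqrt{\log k})}/\alpha^2$ Gaussian records (Theorem~\ref{thm:cascade}). The distribution-free bound is $\widetilde O(\sqrt k/\alpha^2)$.
\item \textbf{Privacy costs the output length.} Any statistical query algorithm with an $H$-bit output can be made DP at a cost that scales with $\sqrt H$ in place of $\sqrt k$ (Theorem~\ref{thm:compiler}).
\item \textbf{The optimal nonconvex rate.} Nonconvex ERM and $\psi$-divergence DRO attain the convex rate (Theorem~\ref{thm:dro}), which is optimal for the population objective (Theorem~\ref{thm:lower}). The upper bound extends to independent binary attributes and to labeled Gaussian mixtures (Corollary~\ref{cor:models}).
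\end{enumerate}

For example, at $d=n$ and $\eps=1$, the population bound of \cite{arora} is $n^{-1/4}$ and the empirical bounds of \cite{arora,lowy,xu} are $n^{-1/3}$. We obtain $n^{-1/2+o(1)}$ for both. Table~\ref{tab:rates} gives the general comparison.

\begin{table}[h]
\centering
\caption{Gradient norm for smooth nonconvex losses, omitting subpolynomial factors.}
\label{tab:rates}
\begin{tabular}{llll}
\toprule
Result & Objective & Data & Rate\\
\midrule
\cite{arora} & population & any & $n^{-1/3}+(\sqrt d/(n\eps))^{1/2}$\\
\cite{arora,xu} & empirical & any & $(\sqrt d/(n\eps))^{2/3}$\\
\cite{lowy} & empirical & any & $d^{2/3}/(n\eps)$\\
Theorem~\ref{thm:dro} & either & Gaussian & $n^{-1/2}+\sqrt d/(n\eps)$\\
Theorem~\ref{thm:lower} (lower bound) & population & Gaussian & $n^{-1/2}+\sqrt d/(n\eps)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}

\noindent\textbf{DP Nonconvex Optimization}
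Lowy, Ullman and Wright~\cite{lowy} improve on variance reduction when $d<n\eps$ by using the exponential mechanism as a warm start. Their method, like ours, is inefficient. Without privacy, $n^{-1/3}$ is optimal for algorithms limited to $n$ stochastic gradient queries \cite{arjevani}. That bound does not apply here, since we evaluate the loss on synthetic records.

\medskip\noindent\textbf{DP-DRO}
Zhou and Bassily~\cite{zhou} study convex group DRO. Xu et al.~\cite{xu} study empirical $\psi$-divergence DRO with nonconvex losses. We use their assumptions and their comparison between the primal and dual gradients.

\medskip\noindent\textbf{Adaptive Data Analysis}
For arbitrary distributions, $\widetilde O(\sqrt k/\alpha^2)$ records suffice for $k$ adaptive queries \cite{bnsssu}, and the factor $\sqrt k$ is necessary in high dimension \cite{su}. Elder~\cite{elder} shows that posterior means and related estimators can fail even when the prior is known. Our method builds on the median mechanism of Roth and Roughgarden~\cite{rr} and on description-length arguments for holdout reuse \cite{ladder,holdout}. The new step is a cascade of such mechanisms in which Gaussian smoothing shortens the description at every level. Lemma~\ref{lem:cloud} is a weak form of Borell's reverse hypercontractivity \cite{borell}.

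\medskip\noindent\textbf{From Stability to Privacy}
Barnes, Han and \"Ozg\"ur~\cite{bho} bound the Fisher information in a short message about a Gaussian mean. Lemma~\ref{lem:log} uses the same principle. Ghazi et al.~\cite{ghazi} and Linder et al.~\cite{linder} obtain DP from stability under deletions. Our version applies interleaved envelopes, as in the shifted inverse mechanism \cite{fang}, to the output probabilities.

\section{Preliminaries}

\subsection{Differential Privacy}

\begin{definition}
Two datasets of size $n$ are neighbors if they differ in one record. An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\Pr(\mathcal A(S)\in E)\le e^\eps\Pr(\mathcal A(S')\in E)+\delta$ for all neighbors $S,S'$ and all events $E$.
\end{definition}

Throughout, $n\ge2$, $0<\eps\le1$ and $0<\delta<1$. Logarithms are natural unless a base is shown.

\subsection{Distributionally Robust Optimization}

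For a distribution $P$ on records, a measurable loss $\ell$ and a fixed penalty $\lambda_0>0$, the objective is
\[
 \F_P(x)=\sup\big\{\E_P[w(z)\ell(x;z)]-\lambda_0\E_P\psi(w(z)):\ w\ge0,\ \E_Pw=1\big\},\qquad x\in\R^d.
\]
We write $\F_S$ when $P$ is the empirical distribution of $S=(z_1,\dots,z_n)$. The first two assumptions follow \cite{xu}.

\begin{assumption}\label{as:loss}
For every $z$, the function $\ell(\cdot;z)$ takes values in $[0,U]$, is $G$-Lipschitz, and has an $L_\ell$-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{as:psi}
The generator $\psi$ is closed, convex and nonnegative, with $\psi(1)=0$ and $\psi=+\infty$ on $(-\infty,0)$. Its conjugate $\phi$ is differentiable near $[-U/\lambda_0,U/\lambda_0]$. On this interval, $\phi'$ is $M$-Lipschitz, $0\le\phi'\le A$ and $\phi'(0)=1$.
\end{assumption}

Ordinary risk minimization is the case $\phi(s)=s$, in which $\F_P(x)=\E_P\ell(x;z)$.

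\begin{assumption}\label{as:data}
The records are independent draws from $P=\N(\theta,I_p)$, where $\theta\in\R^p$ is unknown and unrestricted.
\end{assumption}

Assumption~\ref{as:data} is used only for utility. Since no regularity in $z$ is required, it also covers any known covariance and any known transformation of the records.

\subsection{Statistical Queries}

\begin{definition}[\cite{kearns}]
A statistical query is a measurable $g:\R^p\to[-1,1]$. An answer is $\alpha$-accurate if it is within $\alpha$ of $\E_Pg$. A $k$-query algorithm chooses $k$ queries, and then an output, each as a deterministic function of the earlier answers. An output is \emph{$\alpha$-attainable} if some run with only $\alpha$-accurate answers produces it.
\end{definition}

We take $0<\alpha\le1$ and assume $k\ge16/\alpha$, which can be arranged by adding dummy queries.

\section{Median Cascade}

We first answer adaptive queries without privacy, from one observation $W\sim\N(\theta,\sigma_0^2I_p)$. Set
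\begin{equation}\label{eq:params}
\begin{gathered}
 R=\lceil\sqrt{\log_2k}\,\rceil,\quad \gamma=\frac{\alpha}{2^{R+2}},\quad \tau=\frac{\gamma}{8R},\quad \rho=96R^22^R,\quad \sigma^2=\frac{\tau^2}{1+\rho},\quad \sigma_0^2=\frac{\sigma^2}{R+1},\\
 b_j=6\cdot2^{R(R-j)},\qquad e_j=(2^{R+2-j}-1)\gamma,\qquad \Gamma_k=\alpha^2/\sigma_0^2 .
\end{gathered}
\end{equation}
The factor $\Gamma_k=O(R^58^R)=2^{O(\sqrt{\log k})}$ depends only on $k$. Below, each $\zeta$ denotes an independent standard Gaussian vector. For a query $g$, let
\[
 \hat g(v)=\E\,g\big(v+\sqrt{1-\tau^2}\,\zeta\big).
\]

If $V\sim\N(\theta,\tau^2I_p)$, then $\hat g(V)$ is accurate for any fixed $g$ with high probability. An adaptive algorithm, however, can learn $V$ and then find a query on which it fails. Algorithm~\ref{alg:cascade} therefore keeps $R$ levels, each holding a Gaussian distribution $\nu_j$ of candidates for $V$. Level $j$ proposes the median answer of its surviving candidates. If level $j+1$ disagrees, level $j$ discards at least half of them. We call this a \emph{cut}.

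Level $j+1$ affects future queries only through the cuts of level $j$. Moreover, $\nu_{j+1}$ is much wider than the error in its center. We show that $b$ leaked bits therefore leave mass $2^{-O(b/\rho)}$ on candidates that are accurate for every query. The number of cuts thus falls geometrically up the cascade, until the top level needs none.

\begin{algorithm}[h]
\caption{Median Cascade}\label{alg:cascade}
\begin{algorithmic}[1]
\STATE \textbf{Input:} observation $W$ and the parameters \eqref{eq:params}.
\STATE For $j\le R+1$, set $W_j=W+\sigma(\zeta_j-\bar\zeta)$, where $\bar\zeta$ is the mean of $\zeta_1,\dots,\zeta_{R+1}$.
\STATE Set $\nu_j=\N(W_j,\rho\sigma^2I_p)$ and $K_j=\R^p$. Draw $V\sim\nu_{R+1}$.
\FOR{each query $g$}
 \STATE $a_{R+1}\leftarrow\hat g(V)$
 \FOR{$j=R,\dots,1$}
  \STATE $a_j\leftarrow$ the least median of $\hat g$ under $\nu_j(\cdot\mid K_j)$
  \WHILE{$|a_j-a_{j+1}|>e_{j+1}+\gamma$}
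   \STATE Cut: intersect $K_j$ with $\{\hat g<a_j\}$ if $a_j>a_{j+1}$, and with $\{\hat g>a_j\}$ otherwise.
   \STATE If level $j$ has made $b_j$ cuts in total or $\nu_j(K_j)=0$, abort and answer $0$ from now on.
   \STATE Recompute the median $a_j$.
  \ENDWHILE
 \ENDFOR
 \STATE Answer with $a_1$ rounded to a nearest multiple of $\alpha$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:cascade}
Fix any $p$, any $\theta\in\R^p$ and any $k$-query algorithm, which may depend on $\theta$. If $W\sim\N(\theta,\sigma_0^2I_p)$, then with probability at least $1-k^{-2}$ all answers of Algorithm~\ref{alg:cascade} are $\alpha$-accurate for $\N(\theta,I_p)$.
\end{theorem}

Such a $W$ is obtained by adding noise to the mean of $\lceil\Gamma_k/\alpha^2\rceil$ records.

\section{DP Median Cascade}

Now suppose that the query algorithm has a finite output set $\X$, with $\log|\X|\le H$ and $H\ge1$. The observation $W$ is far from private, since one record moves the sample mean by about $\sqrt p/n$. But the log-probability of a typical output is only $O(\sqrt H/\sigma_0)$-Lipschitz in the mean, and a Gaussian record moves the mean in a random direction. So the log-probability changes by about $\sqrt H/(n\sigma_0)$, whatever $p$ and $k$ are.

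Algorithm~\ref{alg:private} turns this property of typical datasets into privacy on all datasets. Set
\begin{equation}\label{eq:dpparams}
\begin{gathered}
 N=\lceil16\log k\rceil,\qquad \eps_0=\frac{\eps}{2N},\qquad \delta_0=\frac{\delta}{2N},\qquad r=1+\Big\lceil\frac{\log(1/\delta_0)}{\eps_0}\Big\rceil,\\
 s=2r,\qquad m=n-s,\qquad \sigma_1^2=\sigma_0^2-1/m.
\end{gathered}
\end{equation}
For $J\subseteq[n]$ of size $m$, let $\bar z_J$ be the mean of the records indexed by $J$. Let $q_J(x)$ be the probability of output $x$ when the queries are answered by Algorithm~\ref{alg:cascade} with $W=\bar z_J+\sigma_1\zeta$. Define $Y_t=0$ for integers $t<0$, and
\[
 Y_t(x)=\max_{I\subseteq[n],\,|I|=n-t}\ \ \min_{J\subseteq I,\,|J|=m}q_J(x)\quad(0\le t\le s),\qquad Z_t=\sum_{x\in\X}Y_t(x).
\]

\begin{algorithm}[h]
\caption{DP Median Cascade}\label{alg:private}
\begin{algorithmic}[1]
\STATE \textbf{Input:} dataset $S$, a $k$-query algorithm, and the parameters \eqref{eq:params}--\eqref{eq:dpparams}.
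\STATE Let $t^*$ be the largest integer $t\le s$ with $Z_t\le2$.
\FOR{$N$ independent trials}
 \STATE Draw $\Lambda\in\{0,\dots,s\}$ with $\Pr(\Lambda=i)\propto e^{-\eps_0|i-r|}$.
 \STATE Select each $x\in\X$ with probability $Y_{t^*-\Lambda}(x)/4$, and $\bot$ with the remaining probability.
\ENDFOR
\STATE \textbf{Return} the first selection other than $\bot$, or $\bot$ if there is none.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:compiler}
There is an absolute constant $C$ such that the following holds whenever
\begin{equation}\label{eq:n}
 n\ge C\left(\frac{\Gamma_k}{\alpha^2}+\frac{\sqrt{\Gamma_kH}\,\log^3(nk)\log(e/\delta)}{\alpha\eps}\right).
\end{equation}
Algorithm~\ref{alg:private} is $(\eps,\delta)$-DP. Under Assumption~\ref{as:data}, its output is $\alpha$-attainable with probability at least $1-1/k$.
\end{theorem}

Plain gradient descent makes polynomially many queries and outputs $\widetilde O(d)$ bits. Applying Theorem~\ref{thm:compiler} to it gives our main result.

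\begin{theorem}\label{thm:dro}
Under Assumptions~\ref{as:loss}--\ref{as:data}, there is an $(\eps,\delta)$-DP algorithm whose output satisfies
\[
 \E\|\nabla\F_P(\hat x)\|\le c\,2^{O(\sqrt{\log(nd)})}\left(\frac1{\sqrt n}+\frac{\sqrt d\,\log(e/\delta)}{n\eps}\right),
\]
where $c$ depends only on $U,G,L_\ell,A,M,\lambda_0$. There is also an $(\eps,\delta)$-DP algorithm with the same bound on $\E\|\nabla\F_S(\hat x)\|$. Expectations are over the data and the algorithm.
\end{theorem}

The standard fingerprinting argument (see \cite{klsu}), applied to a periodic loss, gives the matching lower bound.

\begin{theorem}\label{thm:lower}
Let $p\ge d$, $\delta\le1/(64n^2)$ and $\phi(s)=s$. There is a loss with $U=2$ and $G=L_\ell=1$ such that every $(\eps,\delta)$-DP algorithm satisfies, for some $\theta$,
\[
 \E\|\nabla\F_P(\hat x)\|=\Omega\left(\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt d}{n\eps}\Big\}\right).
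\]
\end{theorem}

\begin{corollary}\label{cor:models}
The population bound of Theorem~\ref{thm:dro} also holds in the following models.
\begin{enumerate}
\item[(a)] Records in $\{-1,1\}^p$ with independent coordinates whose unknown means lie in $[-1/2,1/2]$. The bound is multiplied by $O(\log^3(np))$.
\item[(b)] Labeled records $(y,z)$ with $z\mid y\sim\N(\theta_y,I_p)$, where the means and class probabilities are unknown and each class probability is at least a fixed constant.
\end{enumerate}
\end{corollary}

\begin{remark}
The smoothness $L_\ell$ enters the proof only through $\log k$ and $H$, so it may be polynomial in $nd$. Consider ordinary risk minimization with a bounded Lipschitz loss that is not smooth. Averaging the loss over a ball of radius $\beta$ makes it $O(G\sqrt d/\beta)$-smooth, and the gradient of the averaged risk lies in the Goldstein $\beta$-subdifferential of the risk \cite{lzj}. Hence the same rate holds for Goldstein stationarity at every radius $\beta\ge1/\mathrm{poly}(nd)$.
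\end{remark}

\begin{remark}
Gaussian records are a standard source of hard instances in DP. By Theorem~\ref{thm:dro}, no choice of loss, record dimension or prior on $\theta$ can use them to show that the exponent $2/3$ is optimal for the population objective. The same is true for the empirical objective when $d\ge n$.
\end{remark}

\section{Conclusion}

For Gaussian records, nonconvex ERM and DRO have the same private population rate as convex optimization, up to subpolynomial factors. More generally, the privacy cost of an iterative method on such data is governed by the length of its output. We do not settle the problem for arbitrary distributions, since both the cascade and the stability bound use the known shape of the noise. We also do not give a polynomial-time implementation.

\begin{thebibliography}{99}\small
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 2023.
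\bibitem{arora} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. \emph{ICML}, 2023.
\bibitem{bho} L. Barnes, Y. Han, A. \"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{JMLR}, 2020.
\bibitem{bnsssu} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. \emph{STOC}, 2016.
\bibitem{ladder} A. Blum, M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. \emph{ICML}, 2015.
\bibitem{borell} C. Borell. Positivity improving operators and hypercontractivity. \emph{Mathematische Zeitschrift}, 1982.
\bibitem{holdout} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}, 2015.
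\bibitem{elder} S. Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492, 2016.
\bibitem{fang} J. Fang, W. Dong, K. Yi. Shifted inverse: a general mechanism for monotonic functions under user differential privacy. \emph{CCS}, 2022.
\bibitem{fgv} V. Feldman, C. Guzm\'an, S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. \emph{SODA}, 2017.
\bibitem{ghazi} B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, C. Zhang. User-level differential privacy with few examples per user. \emph{NeurIPS}, 2023.
\bibitem{klsu} G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. \emph{COLT}, 2019.
\bibitem{kearns} M. Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 1998.
\bibitem{lzj} T. Lin, Z. Zheng, M. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. \emph{NeurIPS}, 2022.
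\bibitem{linder} E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. \emph{STOC}, 2025.
\bibitem{lowy} A. Lowy, J. Ullman, S. Wright. How to make the gradients small privately: improved rates for differentially private non-convex optimization. \emph{ICML}, 2024.
\bibitem{rr} A. Roth, T. Roughgarden. Interactive privacy via the median mechanism. \emph{STOC}, 2010.
\bibitem{su} T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. \emph{COLT}, 2015.
\bibitem{tran} H. Tran, A. Cutkosky. Momentum aggregation for private non-convex ERM. \emph{NeurIPS}, 2022.
\bibitem{xu} D. Xu, M. Ding, Z. Ma, H. Xie, Y. Tao, A. Slaitane, D. Wang. Private variance reduction for nonconvex optimization under distributional uncertainty. arXiv:2602.16155, 2026.
\bibitem{zhou} X. Zhou, R. Bassily. Differentially private worst-group risk minimization. arXiv:2402.19437, 2024.
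\end{thebibliography}

\appendix
\begin{center}{\Large\bfseries Supplementary Material}\end{center}

\section{Lemmas}

We use two known results.

\emph{Gaussian concentration.} If $Y$ is a $\kappa$-Lipschitz function of a standard Gaussian vector, then $\E e^{\lambda(Y-\E Y)}\le e^{\lambda^2\kappa^2/2}$ for all $\lambda$. Applying this to two independent copies of $Y$ gives, for $D\ge0$,
\begin{equation}\label{eq:twoset}
 \Pr(Y\le y)\Pr(Y\ge y+D)\le e^{-D^2/(4\kappa^2)}.
\end{equation}

\emph{Mean estimation} \cite{fgv}. If $h$ maps records to the unit ball of $\R^d$, then $\alpha$-accurate answers to $2d$ statistical queries determine $\E_Ph$ up to Euclidean error $O(\alpha)$, with an absolute constant.

\begin{lemma}[Smoothed probabilities]\label{lem:log}
Let $h:\R^p\to[0,1]$ be measurable, let $u(w)=\E h(w+\varsigma\zeta)$ with $\varsigma>0$, and let $0<\omega\le1/2$. Then $\log(u+\omega)$ is $\sqrt{2\log(1/\omega)}/\varsigma$-Lipschitz.
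\end{lemma}
\begin{proof}
Put $a=\sqrt{2\log(1/\omega)}\ge1$. For a unit vector $e$,
\[
 \varsigma\,\partial_eu(w)=\E[h(w+\varsigma\zeta)\langle e,\zeta\rangle]\le a\,u(w)+\E(\langle e,\zeta\rangle-a)_+\le a\,u(w)+e^{-a^2/2}\le a(u(w)+\omega).\qedhere
\]
\end{proof}

\begin{lemma}[Mass of a likely set]\label{lem:cloud}
Let $W'\sim\N(\theta,\sigma^2I_p)$ and $\nu=\N(W',\rho\sigma^2I_p)$. Let $\mathcal G$ be a fixed set with probability at least $1/2$ under $\N(\theta,\tau^2I_p)$. For $b\ge6$,
\[
 \Pr\big(\nu(\mathcal G)\le2^{-b}\big)\le3\cdot2^{-b\rho/32}.
\]
\end{lemma}
\begin{proof}
Since $\tau^2=(1+\rho)\sigma^2$, we have $\E\nu(\mathcal G)\ge1/2$, and so $\Pr(\nu(\mathcal G)\ge1/4)\ge1/3$. By Lemma~\ref{lem:log}, $Y=\log(\nu(\mathcal G)+2^{-b})$ is $\kappa$-Lipschitz in $(W'-\theta)/\sigma$, with $\kappa^2=2b\log2/\rho$. If $\nu(\mathcal G)\le2^{-b}$, then $Y\le-(b-1)\log2$. If $\nu(\mathcal G)\ge1/4$, then $Y\ge-2\log2$. These values differ by at least $(b/2)\log2$, so \eqref{eq:twoset} gives the claim.
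\end{proof}

Let $\bar z$ be the mean of all $n$ records. Under Assumption~\ref{as:data}, $\bar z_J-\bar z\sim\N(0,\frac{s}{mn}I_p)$ is independent of $\bar z$. Hence $\bar q(x)=\E[q_J(x)\mid\bar z]$ does not depend on $J$.

\begin{lemma}[Stability]\label{lem:stable}
Suppose that Assumption~\ref{as:data} and \eqref{eq:n} hold, and define $q_J$ using any $\sigma_1\ge\sigma_0/2$. There are random variables $\xi_x\ge0$ with $\E\sum_x\xi_x\le2k^{-2}$ such that, for all $x\in\X$,
\[
 \max_Jq_J(x)\le\tfrac32\min\Big\{\min_Jq_J(x),\ \bar q(x)\Big\}+\xi_x .
\]
\end{lemma}
\begin{proof}
Let $\omega=k^{-2}/|\X|$. Define
\[
 c_x=\E[\log(q_J(x)+\omega)\mid\bar z],\qquad D_{J,x}=\log(q_J(x)+\omega)-c_x,\qquad D_x=\max_J|D_{J,x}|.
\]
The center $c_x$ does not depend on $J$. Jensen's inequality gives $e^{c_x}\le\bar q(x)+\omega$, so $\sum_xe^{c_x}\le2$. Put
\[
 \xi_x=\omega+e^{c_x+D_x}\mathbf 1\{D_x>1/5\}.
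\]
If $D_x>1/5$, then $\max_Jq_J(x)\le\xi_x$. Otherwise, the claimed inequality follows from $e^{2/5}\le3/2$.

By Lemma~\ref{lem:log} and Gaussian concentration, $\E[e^{\lambda D_{J,x}}\mid\bar z]\le e^{\lambda^2\kappa^2/2}$, where
\[
 \kappa^2=\frac{2(H+2\log k)\,s}{mn\sigma_1^2}.
\]
We have $s=O(\log^2k\,\log(e/\delta)/\eps)$. For large $C$, condition \eqref{eq:n} therefore gives $m\ge n/2$ and $1/(50\kappa^2)\ge s\log n+\log(6k^2)$. Taking $\lambda=1/(5\kappa^2)\ge1$, we get
\[
 \E\big[e^{|D_{J,x}|}\mathbf 1\{|D_{J,x}|>1/5\}\mid\bar z\big]\le2e^{-(\lambda-1)/5+\lambda^2\kappa^2/2}\le3e^{-1/(50\kappa^2)}.
\]
There are at most $n^s$ sets $J$. Thus $\E\sum_x\xi_x\le k^{-2}+6n^se^{-1/(50\kappa^2)}\le2k^{-2}$.
\end{proof}

The last lemma restates the duality argument of \cite{xu} for a general distribution. For $\eta\in[0,U]$, write $w_\eta(z)=\phi'((\ell(x;z)-\eta)/\lambda_0)$, and let $L_0=AL_\ell+MG^2/\lambda_0$.

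\begin{lemma}[Dual gradients]\label{lem:dual}
For every $P$ and $x$, some $\eta^*\in[0,U]$ has $\E_Pw_{\eta^*}=1$. Moreover, $0\le\F_P\le U$, $\|\nabla\F_P\|\le G$, and
\begin{gather}
 \|\E_P[w_\eta\nabla\ell(x;z)]-\nabla\F_P(x)\|\le G\,|\E_Pw_\eta-1|,\label{eq:transfer}\\
 \F_P(x')\le\F_P(x)+\langle\nabla\F_P(x),x'-x\rangle+\tfrac{L_0}2\|x'-x\|^2.\label{eq:descent}
\end{gather}
\end{lemma}
\begin{proof}
The function $\E_Pw_\eta$ is continuous and nonincreasing in $\eta$. It is at least $1$ at $0$ and at most $1$ at $U$, so $\eta^*$ exists. Let $\mathcal L(x,\eta)=\eta+\lambda_0\E_P\phi((\ell(x;z)-\eta)/\lambda_0)$. Fenchel's inequality gives $\F_P(x)\le\mathcal L(x,\eta)$, and the weight $w_{\eta^*}$ gives equality at $\eta^*$.

Each $w_\eta(z)$ is monotone in $\eta$, so $\E_P|w_\eta-w_{\eta^*}|=|\E_Pw_\eta-1|$. In particular, all minimizers of $\mathcal L(x,\cdot)$ give the same weight almost surely. The envelope theorem yields $\nabla\F_P=\E_P[w_{\eta^*}\nabla\ell]$, which proves the gradient bound and \eqref{eq:transfer}. Since $\mathcal L(\cdot,\eta^*)$ is $L_0$-smooth, \eqref{eq:descent} follows. The range of $\F_P$ follows from $\psi\ge0$ and the choice $w\equiv1$.
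\end{proof}

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:cascade}}

Computing covariances shows that $W_1,\dots,W_{R+1}$ are independent with law $\N(\theta,\sigma^2I_p)$. Hence $V\sim\N(\theta,\tau^2I_p)$ is independent of $W_1,\dots,W_R$.

For a fixed query, $\E\hat g(V)=\E_Pg$. Gaussian integration by parts gives $\|\nabla\hat g\|\le\sqrt{2/\pi}/\sqrt{1-\tau^2}\le1$. Therefore
\begin{equation}\label{eq:onequery}
 \Pr(|\hat g(V)-\E_Pg|>\gamma)\le2e^{-\gamma^2/(2\tau^2)}=2e^{-32R^2}\le2k^{-32}.
\end{equation}
For a sequence $Q$ of $k$ queries, let
\[
 \mathcal G_Q=\{v:\ |\hat g(v)-\E_Pg|\le\gamma\text{ for all }g\in Q\}.
\]
By \eqref{eq:onequery}, $\Pr(V\notin\mathcal G_Q)\le2k^{-31}$ for each fixed $Q$.

\medskip\noindent\textbf{Counting query sequences.}
Let $\mathcal Q_0$ consist of the query sequences generated by all possible rounded answers. Each answer has at most $2k+1$ values, and $k\le b_0$.

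For $1\le j\le R$, a \emph{cut record} is a sequence of at most $b_j$ pairs, each consisting of a query number and a direction. Given $W_1,\dots,W_j$ and a cut record, we can replay the interaction without the levels above $j$. Level $j$ makes the listed cuts at its current medians, and the lower levels run as usual. The abort rule is unchanged. Let $\mathcal Q_j$ consist of the query sequences of all such replays.

For $0\le j\le R$, the set $\mathcal Q_j$ is a function of $W_1,\dots,W_j$, and
\[
 |\mathcal Q_j|\le(2k+1)^{b_j}\le k^{2b_j}\le2^{2R^2b_j}.
\]
Suppose that the actual run has not aborted before query $t$. Replaying the cuts made before that query shows that $(g_1,\dots,g_t)$ is a prefix of some member of each $\mathcal Q_j$.

\medskip\noindent\textbf{The good event.}
Let $\mathcal E$ be the event that
\begin{enumerate}
\item[(i)] $\nu_j(\mathcal G_Q)>2^{-b_j}$ for all $1\le j\le R$ and $Q\in\mathcal Q_{j-1}$;
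\item[(ii)] $V\in\mathcal G_Q$ for all $Q\in\mathcal Q_R$.
\end{enumerate}
Condition on $W_1,\dots,W_{j-1}$ and apply Lemma~\ref{lem:cloud} to $W_j$. Since $b_j\rho/32=3R^2b_{j-1}$, part (i) fails at level $j$ with probability at most
\[
 3\cdot2^{2R^2b_{j-1}-3R^2b_{j-1}}\le3k^{-6}.
\]
Since $b_R=6$, part (ii) fails with probability at most $k^{12}\cdot2k^{-31}$. Thus $\Pr(\mathcal E)\ge1-k^{-2}$.

\medskip\noindent\textbf{Accuracy.}
On $\mathcal E$, we claim that $|a_j-\E_Pg|\le e_j$ for every query and level, that no abort occurs, and that a cut for $g$ removes only points $v$ with $|\hat g(v)-\E_Pg|>\gamma$. We use induction on the queries and, within a query, downward induction on $j$. The case $j=R+1$ follows from (ii), since $e_{R+1}=\gamma$.

Suppose that the claim holds at level $j+1$. A cut with $a_j>a_{j+1}$ has
\[
 a_j>a_{j+1}+e_{j+1}+\gamma\ge\E_Pg+\gamma,
\]
so it removes only inaccurate points. The other direction is symmetric.

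Choose $Q\in\mathcal Q_{j-1}$ extending the queries asked so far. All cuts at level $j$ have preserved $\mathcal G_Q$, and each has at least halved $\nu_j(K_j)$. After $i$ cuts,
\[
 2^{-i}\ge\nu_j(K_j)\ge\nu_j(\mathcal G_Q)>2^{-b_j}.
\]
Hence $i<b_j$, and the loop ends without an abort. At that point $|a_j-\E_Pg|\le2e_{j+1}+\gamma=e_j$, which completes the induction.

Finally, $e_1<\alpha/2$, and rounding adds at most $\alpha/2$.\qed

\subsection{Proof of Theorem~\ref{thm:compiler}}

For large $C$, condition \eqref{eq:n} gives $m\ge n/2$ and $1/m\le\sigma_0^2/4$. Thus $\sigma_1\ge\sigma_0/2$.

\medskip\noindent\textbf{Privacy Proof:}
Let $S,S'$ be arbitrary datasets that differ at one index. Take a set $I$ attaining the maximum in $Y_t^S(x)$. Remove the differing index if it is present, and any index otherwise. This can only increase the inner minimum, which now has the same value on both datasets. So, for $t<s$,
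\begin{equation}\label{eq:interleave}
 Y_t^S(x)\le Y_{t+1}^{S'}(x).
\end{equation}
Taking $S'=S$ shows that $Y_t$ is nondecreasing in $t$. Each trial is therefore well defined and selects $\bot$ with probability at least $1/2$. Summing \eqref{eq:interleave} over $x$ gives $|t^*(S)-t^*(S')|\le1$.

Consider one trial and a set $E\subseteq\X$. Match the value $\Lambda=i\ge2$ on $S$ with the value
\[
 i'=i+t^*(S')-t^*(S)-1\in\{i-2,i-1,i\}
\]
on $S'$. This matching is injective and raises the level $t^*-\Lambda$ by one. Also, $\Pr(\Lambda=i)\le e^{2\eps_0}\Pr(\Lambda=i')$. The values $i\le1$ have total probability at most $2\delta_0$, so they contribute at most $\delta_0$ to the probability of $E$. By \eqref{eq:interleave},
\[
 \Pr\nolimits_S(E)\le e^{2\eps_0}\Pr\nolimits_{S'}(E)+\delta_0 .
\]
Apply this with $E=\X$ and the datasets exchanged. Since $\Pr_S(\X)\le1/2\le\Pr_{S'}(\bot)$,
\[
 \Pr\nolimits_S(\bot)\le\Pr\nolimits_{S'}(\bot)+(e^{2\eps_0}-1)\Pr\nolimits_S(\X)+\delta_0\le e^{2\eps_0}\Pr\nolimits_{S'}(\bot)+\delta_0 .
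\]
Each trial is thus $(2\eps_0,2\delta_0)$-DP. Basic composition over $N$ trials gives $(\eps,\delta)$-DP.

\medskip\noindent\textbf{Utility Proof:}
By Lemma~\ref{lem:stable}, $\sum_x\xi_x\le1/4$ with probability at least $1-8k^{-2}$. Since $Y_s=\max_Jq_J$ and $Y_0=\min_Jq_J$, on this event
\[
 1\le Z_s\le\tfrac32Z_0+\tfrac14\le\tfrac74 .
\]
Hence $t^*=s$ and $Z_0\ge1/2$. Each trial avoids $\bot$ with probability at least $1/8$, so all trials fail with probability at most $k^{-2}$. Moreover, the algorithm returns $x$ with probability at most
\[
 8\cdot Y_s(x)/4\le3\bar q(x)+2\xi_x .
\]
It follows that every cost $f(x,S)\in[0,1]$, with $f(\bot,S)=1$, satisfies
\begin{equation}\label{eq:cost}
 \E f(\hat x,S)\le3\,\E\sum_{x\in\X}\bar q(x)f(x,S)+13k^{-2}.
\end{equation}
Let $f$ indicate that $x$ is not $\alpha$-attainable. The distribution $\E\bar q$ is the output law for $W\sim\N(\theta,\sigma_0^2I_p)$. By Theorem~\ref{thm:cascade}, the right side of \eqref{eq:cost} is at most $16k^{-2}\le1/k$.\qed

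\subsection{Proof of Theorem~\ref{thm:dro}}

Constants in this proof may depend on $U,G,L_\ell,A,M,\lambda_0$.

\medskip\noindent\textbf{The query algorithm.}
Start at $x=0$. At the current point, query $w_\eta/A$ for all $\eta$ in a grid of mesh at most $\alpha$ in $[0,U]$. Select the $\eta$ whose answer is closest to $1/A$. If the answers are accurate, then $|\E_Pw_\eta-1|\le(M/\lambda_0+2A)\alpha$.

Next, estimate $\E_P[w_\eta\nabla\ell]$ with $2d$ queries, and round each coordinate to a multiple of $\alpha/\sqrt d$. By \eqref{eq:transfer}, the result $v$ satisfies $\|v-\nabla\F_P(x)\|\le c_1\alpha$, where $c_1\ge1$ depends only on $G,A,M,\lambda_0$.

If $\|v\|\le4c_1\alpha$, output $x$. Otherwise move to $x-v/L_0$. By \eqref{eq:descent}, this lowers $\F_P$ by at least
\[
 \frac{\|v\|^2/2-c_1\alpha\|v\|}{L_0}\ge\frac{4c_1^2\alpha^2}{L_0}.
\]
An accurate run therefore stops after $O(\alpha^{-2})$ steps, within distance $O(\alpha^{-2})$ of the origin. Its output has $\|\nabla\F_P(x)\|\le5c_1\alpha$. Any run that exceeds the step or distance limit outputs $0$.

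The algorithm makes $O(\alpha^{-2}(d+1/\alpha))$ queries. Its outputs lie in the lattice $\frac{\alpha}{L_0\sqrt d}\mathbb Z^d$. For $\alpha\ge n^{-1/2}$, we may thus take $k=\lceil c_2dn^2\rceil$ and $H=c_2d\log(nd)$, with $c_2$ large enough.

\medskip\noindent\textbf{Population objective.}
Choose the smallest $\alpha$ satisfying \eqref{eq:n}. Then $\alpha\ge n^{-1/2}$ and
\[
 \alpha=O\left(\sqrt{\frac{\Gamma_k}{n}}+\frac{\sqrt{\Gamma_kH}\,\log^3(nk)\log(e/\delta)}{n\eps}\right),
\]
which is within the claimed bound. If $\alpha>1$, output $0$. Otherwise run Algorithm~\ref{alg:private} and replace $\bot$ by $0$. Theorem~\ref{thm:compiler} gives privacy and $\E\|\nabla\F_P(\hat x)\|\le5c_1\alpha+G/k$.

\medskip\noindent\textbf{Empirical objective.}
Let $\vartheta=1-1/n$ and $P'=\N(\bar z,\vartheta I_p)$. Use instead $\sigma_1^2=\vartheta\sigma_0^2-s/(mn)\ge\sigma_0^2/4$. Run the cascade on $W/\sqrt\vartheta$, with each query $g$ replaced by $g(\sqrt\vartheta\,\cdot)$. The privacy proof, Lemma~\ref{lem:stable} and \eqref{eq:cost} are unchanged.

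Given $\bar z$, the law $\bar q$ now corresponds to $W\sim\N(\bar z,\vartheta\sigma_0^2I_p)$. Theorem~\ref{thm:cascade}, applied with mean $\bar z/\sqrt\vartheta$, gives
\[
 \sum_x\bar q(x)\|\nabla\F_{P'}(x)\|\le5c_1\alpha+Gk^{-2}.
\]
Given $\bar z$, each record has law $P'$, and two distinct records are jointly Gaussian with cross-correlation $-I_p/(n-1)$. Expanding in Hermite polynomials shows that $|\mathrm{Cov}(h(z_i),h(z_j))|\le\mathrm{Var}_{P'}(h)/(n-1)$ for every bounded $h$. So the empirical mean of $h$ has conditional variance at most $2\,\mathrm{Var}_{P'}(h)/n$.

Fix $x$, and take the $\eta^*$ of Lemma~\ref{lem:dual} for $P'$. Apply the variance bound to $w_{\eta^*}$ and to each coordinate of $w_{\eta^*}\nabla\ell$. Then \eqref{eq:transfer} for the empirical distribution gives
\[
 \E\big[\|\nabla\F_S(x)-\nabla\F_{P'}(x)\|\mid\bar z\big]\le2AG\sqrt{2/n}.
\]
Since $\bar q$ depends only on $\bar z$, using \eqref{eq:cost} with $f(x,S)=\|\nabla\F_S(x)\|/G$ completes the proof.\qed

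\subsection{Proof of Theorem~\ref{thm:lower}}

Set the coordinates of $\theta$ beyond the first $d$ to zero. Vectors below are restricted to the first $d$ coordinates. Let
\[
 \ell(x;z)=1+\frac1d\sum_{j=1}^d\cos(\sqrt d\,x_j-z_j).
\]
Draw $\theta$ uniformly from $[-2,2]^d$. Put $u_j=\sqrt d\,\hat x_j-\theta_j$ and $\Delta=(d^{-1}\sum_j\sin^2u_j)^{1/2}$. Then $\|\nabla\F_P(\hat x)\|=e^{-1/2}\Delta$, so it suffices to bound $\E\Delta$ from below.

\medskip\noindent\textbf{Sampling term.}
Shifting $\theta_j$ by $h=n^{-1/2}$ changes the law of the dataset by at most $1/2$ in total variation. Also, $|\sin u|+|\sin(u-h)|\ge\sin h$. So the values of $\E|\sin u_j|$ at the two means sum to at least $\frac12\sin h$. Integrating over $\theta_j\in[-2,2-h]$ gives $\E|\sin u_j|\ge\frac3{16}\sin h$ under the prior. Hence $\E\Delta\ge1/(8\sqrt n)$.

\medskip\noindent\textbf{Privacy term.}
Suppose that $\E\Delta\le1/8$. Let $v_j=\frac12\sin2u_j$ and $T_i=\langle v,z_i-\theta\rangle$. Differentiating the Gaussian density gives
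\[
 \partial_{\theta_j}\E[v_j\mid\theta]=\E\Big[v_j\sum_i(z_{ij}-\theta_j)-\cos2u_j\ \Big|\ \theta\Big].
\]
Since $|v_j|\le1/2$, the prior mean of the left side is at least $-1/4$. Summing over $j$ yields
\begin{equation}\label{eq:fp}
 \sum_i\E T_i\ge d\,(3/4-2\E\Delta^2)\ge d/2 .
\end{equation}
Define $T_i'$ like $T_i$, but run the algorithm with $z_i$ replaced by an independent copy. Then $\E T_i'=0$ and $\E|T_i'|\le\E\|v\|\le\sqrt d\,\E\Delta$. Both $T_i$ and $T_i'$ have second moment at most $d^2/4$. Integrating the DP inequality over their upper and lower tails gives
\[
 \E T_i\le\sinh(\eps)\,\E|T_i'|+2\int_0^\infty\min\Big\{\delta,\frac{d^2}{4t^2}\Big\}dt\le2\eps\sqrt d\,\E\Delta+2d\sqrt\delta .
\]
Together with \eqref{eq:fp} and $\sqrt\delta\le1/(8n)$, this gives $\E\Delta\ge\sqrt d/(8n\eps)$.\qed

\subsection{Proof of Corollary~\ref{cor:models}}

In both cases we turn disjoint blocks of records into Gaussian records. One original record affects only one new record, so privacy is preserved. If there are fewer than two blocks, the claimed bound is trivial.

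\medskip\noindent\textbf{(a)}
Let $B=\lceil16\log(np)\rceil$ and $a=1/(4\sqrt B)$. Let $\varphi$ be the standard normal density, and let $\mathrm{He}_i$ be the Hermite polynomials, so that $e^{tu-t^2/2}=\sum_it^i\mathrm{He}_i(u)/i!$. Given independent signs $y_1,\dots,y_B$ with mean $\mu\in[-1/2,1/2]$, define
\[
 f(u)=\varphi(u)\sum_{i=0}^B\frac{a^i}{i!}\mathrm{He}_i(u)\,y_1\cdots y_i .
\]
On $|u|\le2\sqrt B$, the terms with $i\ge1$ have total absolute value at most $e^{a|u|+a^2/2}-1<1$. Hence $f>0$ there, and we draw $u$ from its normalized restriction to this interval.

Orthogonality gives $\int f=1$ and $\int f^2/\varphi\le e^{a^2}$. By Cauchy--Schwarz, the mass of $|f|$ outside the interval is at most $2e^{-B}$. Also, $\E f$ is within $\sum_{i>B}a^i\le e^{-B}$ of $\varphi(\cdot-a\mu)$ in $L^1$. So $u$ has law $\N(a\mu,1)$ up to total variation $O(e^{-B})$.

Averaging $16B^2$ independent draws and dividing by $a$ gives $\N(\mu,1/B)$. Applying this to each coordinate turns $16B^3$ binary records into one Gaussian record. The total variation error over the whole dataset is $O(npe^{-B})$.

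Conversely, clip each coordinate of a Gaussian record to $[-1,1]$ and round it to a random sign with that mean. Each coordinate mean is then within $e^{-B/8}$ of its true value. Replace each query by its expectation over this rounding. Its mean changes by at most $pe^{-B/8}\le n^{-2}$, so the proof of Theorem~\ref{thm:dro} applies.

\medskip\noindent\textbf{(b)}
Use half of the records and the Laplace mechanism to estimate the class probabilities by a probability vector $\hat\pi$. With probability $1-O(1/n)$, the $\ell_1$ error is $O(\sqrt{\log n/n}+\log n/(n\eps))$.

Split the other half into blocks of size $\Theta(\log n)$. In each block, concatenate the first feature vector of each class, using $0$ if a class is absent. Up to total variation $O(1/n)$, the results are independent Gaussian records $(z_y)_y$ with mean $(\theta_y)_y$ and identity covariance. Replace each query $g$ by $\sum_y\hat\pi_y\,g(y,z_y)$, and apply the proof of Theorem~\ref{thm:dro}.\qed

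\end{document}
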